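# An exponential lower bound for the adaptive proximal safeguarded augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsmooth DC problems with convex constraints, bounded runs of the method psALMDC of Kanzow and Neder have a subsequence converging to a generalized KKT point under a modified Slater condition. We show that no polynomial rate can be added to this result, even for one fixed nondegenerate linear program in three variables. The method is run in exact arithmetic, with a constant multiple of the identity as proximal matrix, an initial multiplier below the optimal one, and otherwise arbitrary parameters. For all starting points in a set of positive measure, the penalty parameter grows like a tower of exponentials. Reducing the constraint violation to $\delta$ then takes $\exp(\delta^{-1+o(1)})$ iterations along a null sequence of tolerances $\delta$. In contrast, a simpler parameter update has polynomial complexity on the whole problem class, under the same boundedness and Slater assumptions.

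## 1 Introduction

This paper is about the speed of an augmented Lagrangian method for problems of the form

$$\min_{x\in\mathbb R^n} f(x):=g(x)-h(x)\quad\text{s.t.}\quad Ax=b,\ c(x)\le 0,\ x\in C. \tag{P}$$

Here $g,h,c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth, $A\in\mathbb R^{p\times n}$, and $C$ is nonempty, closed and convex.

The method psALMDC of Kanzow and Neder [8] solves one strongly convex subproblem per iteration. Its distinctive feature is the parameter update. When feasibility improves too little, the proximal parameter $\sigma$ is raised to at least $\|x^{k+1}-x^k\|^{-\alpha}$, and the penalty parameter follows as $\rho=\sigma^\gamma$. Subsequential convergence is proved in [8], but no rate is given. We know of no later upper or lower complexity bound for this method.

The results for related methods suggest a polynomial bound. Such bounds are available for augmented Lagrangian methods with smooth data [4, 6], for a proximal quadratic penalty method [9], and for linearly constrained DC programs [12]. Xu, Li and Pong [13] obtain rates for a quadratic penalty method from a Kurdyka–Łojasiewicz exponent. The lower bounds for these types of methods are polynomial as well. The worst case of the DC algorithm matches that of steepest descent [1, 7]. Li, Deng, Hu and Cui [10] prove tight bounds of order $\delta^{-4}$ and $\delta^{-3}$ for a family of single-loop linearized augmented Lagrangian methods. On solvable linear programs, the classical multiplier method and the proximal point method even terminate finitely [3, 11]. None of these results covers psALMDC, whose parameters can grow by an arbitrary factor in one iteration.

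We show that psALMDC has exponential complexity on the linear program

$$\min_{x\in\mathbb R^3}\ -3x_1+2x_2+x_3\quad\text{s.t.}\quad x_1=0,\quad x\in C:=\{x\mid 0\le x_2-x_1\le x_3\}. \tag{LP}$$

Let $T(\delta)$ be the first index $k\ge1$ with $|x_1^k|\le\delta$. Suppose that the proximal matrix is a constant multiple of the identity and that the initial multiplier is smaller than the optimal multiplier $1$. For every choice of the remaining parameters, there is a set of starting points of positive measure whose runs converge to the solution but satisfy

$$T(\delta)\ge\exp\Big(\frac1{\delta\log^2(1/\delta)}\Big)$$

along a null sequence of tolerances. For these runs the bound is sharp up to the logarithmic factor. In every compact subset of a certain open cone, the volume of the remaining starting points tends to zero as the initial proximal parameter grows. Moreover, the mean of $T(\delta)$ over a suitable ball of starting points is exponential in $1/\delta$ for all small $\delta$.

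Exponential running times on sets of positive measure are known for gradient descent [5]. There they are exponential in the dimension and are caused by saddle points. Our problem is convex and fixed, and the delay is produced by the parameter update. The measure estimate below is an elementary version of the parameter exclusion technique from one-dimensional dynamics [2].

Section 2 recalls the method and its known properties. Section 3 contains the analysis of (LP) and the lower bound. Section 4 gives a polynomial bound for a modified update, and Section 5 discusses the scope of the results.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+:=\max\{t,0\}$. Maxima and minima of vectors are taken componentwise.

### 2.1 The method

The augmented Lagrangian of (P) is

$$L_\rho(x,u,v):=f(x)+v^T(Ax-b)+\frac\rho2\|Ax-b\|^2+\frac1{2\rho}\big(\|(u+\rho c(x))_+\|^2-\|u\|^2\big).$$

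**Algorithm 2.1** (psALMDC, [8, Algorithm 3.1]).

**(S.0)** The input consists of $x^0\in\mathbb R^n$, $v^0\in\mathbb R^p$, $u^0\in\mathbb R^m_+$, numbers $\sigma_0,\epsilon_0>0$, $\alpha,\beta,\gamma,\theta\in(0,1)$ and $\overline\eta>1$, integers $M>N\ge1$, and symmetric matrices $Q_k$ with eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. Two counters $K$ and $I_1$ start at zero. In every iteration $k=0,1,\dots$, put $\rho_k:=\sigma_k^\gamma$.

**(S.1)** Choose $s^k\in\partial h(x^k)$ and replace $h$ in $L_{\rho_k}$ by $h(x^k)+(s^k)^T(x-x^k)$, which gives $L^{(k)}_{\rho_k}$. Let $x^{k+1}$ minimize $L^{(k)}_{\rho_k}(x,u^k,v^k)+\frac{\sigma_k}2\|x-x^k\|_{Q_k}^2$ over $C$. Write $\Delta_k:=\|x^{k+1}-x^k\|$.

**(S.2)** Put $\mu^{k+1}:=v^k+\rho_k(Ax^{k+1}-b)$ and $\lambda^{k+1}:=(u^k+\rho_kc(x^{k+1}))_+$.

**(S.3)** Stop if the following residual vanishes:

$$R_k:=\max\big\{\sigma_k\|Q_k(x^{k+1}-x^k)\|,\ \|Ax^{k+1}-b\|,\ \|\min\{-c(x^{k+1}),\lambda^{k+1}\}\|\big\}.$$

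**(S.4)** a) Keep $\sigma_k$ and $\epsilon_k$ if both $\|Ax^{k+1}-b\|$ and $\|\min\{-c(x^{k+1}),u^k/\rho_k\}\|$ are at most $\theta$ times their previous values.

b) Otherwise, let $\eta:=\overline\eta$ if $\Delta_k^\alpha\ge\epsilon_k$, and $\eta:=1$ if not. Put

$$\sigma_{k+1}:=\max\{\Delta_k^{-\alpha},\eta\sigma_k\}\ \text{ if }\Delta_k>0,\qquad \sigma_{k+1}:=\overline\eta\sigma_k\ \text{ if }\Delta_k=0.$$

Increment $K$ if $\Delta_k^\alpha<\epsilon_k$, and increment $I_1$ if $\sigma_{k+1}=\Delta_k^{-\alpha}$. If now $K\ge M$ and $I_1\ge N$, reset both counters to zero and put $\epsilon_{k+1}:=\beta\epsilon_k$. If not, keep $\epsilon_k$.

**(S.5)** If $Ax^{k+1}\ne b$, let $v^{k+1}$ be the orthogonal projection of $v^k$ onto the span of $Ax^{k+1}-b$. With $I:=\{i\mid c_i(x^{k+1})>0\}$, let $u_I^{k+1}$ be the orthogonal projection of $u_I^k$ onto the span of $c_I(x^{k+1})$. All other entries are kept.

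### 2.2 Optimality conditions and known properties

A triple $(x,\lambda,\mu)$ is a *generalized KKT point* of (P) if $x\in C$, $Ax=b$, $\min\{-c(x),\lambda\}=0$ and

$$\partial h(x)\cap\Big(\partial g(x)+A^T\mu+\sum_i\lambda_i\partial c_i(x)+N_C(x)\Big)\ne\emptyset.$$

The *modified Slater constraint qualification* (mSCQ) requires $0\in\operatorname{int}(AC-b)$ and a point $\tilde x\in C$ with $A\tilde x=b$ and $c(\tilde x)<0$. The main result of [8] implies that, under mSCQ, every infinite run with bounded iterates has a subsequence of $(x^k,\lambda^k,\mu^k)$ converging to a generalized KKT point.

We need two facts that do not depend on (S.4); see [8, Lemma 3.3 and (3.2)]. First, the projections in (S.5) keep $u^k\ge0$ and $v^k$ bounded and preserve the products $v^T(Ax^{k+1}-b)$ and $u_I^Tc_I(x^{k+1})$. Hence

$$L_\rho(x^{k+1},u^{k+1},v^{k+1})=L_\rho(x^{k+1},u^k,v^k)\qquad\text{for all }\rho>0. \tag{2.1}$$

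Second, the optimality condition of (S.1) is

$$s^k-\sigma_kQ_k(x^{k+1}-x^k)\in\partial g(x^{k+1})+A^T\mu^{k+1}+\sum_i\lambda_i^{k+1}\partial c_i(x^{k+1})+N_C(x^{k+1}). \tag{2.2}$$

## 3 The example and its convergence properties

Problem (LP) is an instance of (P) with $h=0$, $A=(1,0,0)$, $b=0$ and no constraints $c_i$. It satisfies mSCQ. Its unique solution is the origin. The three constraints have linearly independent gradients, and their multipliers are $1$, $3$ and $1$, so strict complementarity holds.

**Assumption 3.1.** We have $Q_k=q\mathbf I$ for all $k$ and some $q>0$, and $\kappa:=1-v^0>0$.

This assumption is in force throughout the section. The experiments in [8] use matrices of this form. If $v^0\ge1$, one can subtract $v^0x_1$ from the objective. This leaves the problem unchanged on its feasible set and produces the iterates of the case $v^0=0$.

Since $p=1$, step (S.5) gives $v^k=v^0$ for all $k$. For a proximal parameter $\sigma$, we use the notation

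$$\rho:=\sigma^\gamma,\qquad \tau:=\frac\rho{q\sigma},\qquad \omega:=\frac2{2+\tau},\qquad (z,w,y):=(\rho x_1-\kappa,\ \rho x_2-\kappa,\ \rho x_3).$$

Let $\nu_1,\nu_2$ be the multipliers of the two inequalities defining $C$. The unique solution of (S.1) is characterized by

$$\begin{aligned}
z^+&=z+\tau(2-z^+-\nu_1+\nu_2), & &0\le\nu_1\perp w^+-z^+\ge0,\\
w^+&=w+\tau(-2+\nu_1-\nu_2), & &0\le\nu_2\perp y^+-w^++z^+\ge0,\\
y^+&=y+\tau(-1+\nu_2).
\end{aligned}\tag{3.1}$$

Given the second equation, the first one is equivalent to

$$z^++w^+=z+w-\tau z^+. \tag{3.2}$$

The length of the step in the original variables is

$$\|x^+-x\|=\frac{\|(z^+-z,\ w^+-w,\ y^+-y)\|}{q\sigma\tau}. \tag{3.3}$$

We call the line spanned by $(1,1,0)$ the *edge* of $C$. By (3.1), the step ends on the edge, with $z^+=w^+=(z+w)/(2+\tau)$ and $y^+=0$, whenever

$$\nu_2:=1-y/\tau\ge0\quad\text{and}\quad\nu_1:=2+\nu_2+(w^+-w)/\tau\ge0. \tag{3.4}$$

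In particular, $\bar x(\rho):=(\kappa/\rho)(1,1,0)$ is a fixed point of the step. Proximal maps are nonexpansive, and $\bar x(\rho_k)$ moves monotonically along a bounded segment. The iterates are therefore bounded for every starting point and every nondecreasing sequence $\{\sigma_k\}$.

The mechanism behind the lower bound is as follows. Suppose that $\rho$ has just increased sharply while the iterate lies on the edge. The penalty term pulls $x_1$ down, and the face $x_3=x_2-x_1$ pushes $x_3$ up. Afterwards $x_3$ returns to zero at constant speed. This keeps the steps long enough to freeze $\sigma$, while the other coordinates approach those of $\bar x(\rho)$ geometrically. When $x_3$ stops, the next step is exponentially short. Step (S.4) then increases $\rho$ exponentially, and the process repeats.

A *state* is a pair $\pi=(\sigma,z_0)$. It represents the proximal parameter $\sigma$ together with the edge point $(z,w,y)=(z_0,z_0,0)$. We call it *admissible* if

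$$\sigma\ge\overline\sigma\quad\text{and}\quad\sigma^{\gamma/2}\le z_0\le\sigma^{(1+\gamma)/2}.$$

The constant $\overline\sigma$ is taken large enough for the finitely many estimates below. It depends on $\alpha,\beta,\gamma,\theta,q,\kappa,\epsilon_0$, but not on $\sigma_0$. In particular, $\tau\le1/4$ and $1+\tau<1/\theta$ for admissible states. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to\infty$ and are uniform over admissible states.

We first describe the motion with the constraint $w\ge z$ ignored. Define

$$\psi(t):=t-2-\tfrac13(t-3)_+,\qquad \hat z_0:=z_0,\qquad \hat z_i+\tau\psi(\hat z_i)=\hat z_{i-1}\quad(i\ge1).$$

Since $\psi$ is increasing and $\psi(2)=0$, the sequence $\hat z_i$ decreases strictly to $2$. Put

$$V_i:=\frac\tau3\sum_{r=1}^i(\hat z_r-3)_+,\qquad \hat w_i:=z_0-2\tau i-V_i,\qquad \hat y_i:=V_i-\tau i,\qquad \hat a_i:=\frac{\hat z_i+\hat w_i}2.$$

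The triples $(\hat z_i,\hat w_i,\hat y_i)$ satisfy the three equations in (3.1) with $\nu_1=0$ and $\nu_2=\frac13(\hat z_i-3)_+$. Hence they also satisfy (3.2). Let $i_1$ be the last index with $\hat z_i\ge3$, and let $V:=V_{i_1}$.

**Lemma 3.2.** *For an admissible state, the following statements hold.*

*(i) For every $i$,*

$$2V_i=\max_{0\le r\le i}\{z_0-\hat z_r-\tau r\}, \tag{3.5}$$

*and the maximum is attained at $r=\min\{i,i_1\}$. Moreover, $\hat z_{i_1}<3+\tau$ and $V=z_0/2+O(\log z_0)$.*

*(ii) There is an index $i_2>i_1$ such that $\hat w_i\ge\hat z_i$ if and only if $i\le i_2$. It satisfies $\tau i_2=z_0/4+O(\log z_0)$ and $2<\hat a_{i_2}<4$, and it maximizes $\hat a_i\omega^{-i}$ over $i\ge0$.*

*Proof.* (i) For $i\le i_1$ the recursion is linear, and

$$\hat z_i-\tfrac32=\big(z_0-\tfrac32\big)\big(1+\tfrac{2\tau}3\big)^{-i}. \tag{3.6}$$

As $\log(1+2\tau/3)\ge\tau/2$, we get $\tau i_1\le2\log z_0$. Also, $\hat z_{i_1}=\hat z_{i_1+1}+\tau\psi(\hat z_{i_1+1})<3+\tau$.

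We have $\psi(t)\le1+\frac23(t-3)_+$, with equality for $t\ge3$. Summing the recursion gives $z_0-\hat z_r-\tau r\le2V_r$, with equality for $r\le i_1$. Since $V_r$ is nondecreasing and constant from $i_1$ on, (3.5) follows. The choice $r=i_1$ gives the estimate for $V$.

(ii) The increments of $\hat w_i-\hat z_i$ equal $\tau\big(\hat z_i-4-\frac23(\hat z_i-3)_+\big)$. They decrease with $i$ and are eventually below $-\tau$. As $\hat w_0=\hat z_0$, the difference is nonnegative exactly on an initial segment $\{0,\dots,i_2\}$.

For $i>i_1$ we have $\hat w_i=z_0-V-2\tau i$ and $2<\hat z_i<3$. Thus $\hat w_{i_1+1}=z_0/2+O(\log z_0)>3$, which shows $i_2>i_1$. Furthermore,

$$2<\hat z_{i_2}\le\hat w_{i_2}<\hat z_{i_2+1}+2\tau<4.$$

This gives the estimates for $\tau i_2$ and $\hat a_{i_2}$.

Finally, (3.2) reads $\hat a_{i-1}=\hat a_i+\frac\tau2\hat z_i$. Therefore $\omega\hat a_{i-1}\le\hat a_i$ holds if and only if $\hat z_i\le\hat w_i$, that is, if and only if $i\le i_2$. ∎

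The coordinate $y$ will return to zero after $\ell$ steps, the last of which covers a fraction $U$ of a full step. Here

$$D:=V/\tau,\qquad \ell:=\lceil D\rceil,\qquad U:=D-\ell+1\in(0,1].$$

By Lemma 3.2,

$$\tau\ell=z_0/2+O(\log z_0),\qquad\tau(\ell-i_2)=z_0/4+O(\log z_0). \tag{3.7}$$

**Lemma 3.3.** *Let $(z_i,w_i,y_i)$ be generated by (3.1) from an admissible state, with $\sigma$ held fixed.*

*(i) For $i\le i_2$, we have $(z_i,w_i,y_i)=(\hat z_i,\hat w_i,\hat y_i)$. For $i>i_2$, we have $z_i=w_i=\hat a_{i_2}\omega^{i-i_2}$ and $y_i=(V-\tau i)_+$.*

*(ii) The sequences $z_i$ and $w_i$ are positive and decreasing, and $z_i\ge z_{i-1}/(1+\tau)$.*

*(iii) The number $\zeta:=z_{\ell+1}$ satisfies $\log(1/\zeta)=(1+o(1))z_0/8$. In the original variables, the first $\ell$ steps have lengths between $U/(q\sigma)$ and $2z_0/(q\sigma)$. Step $\ell+1$ has length $\zeta/(\sqrt2q\sigma)$.*

*Proof.* It suffices to check that the sequence in (i) satisfies (3.1).

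For $i\le i_2$, only the complementarity conditions remain to be checked. The first one holds by Lemma 3.2(ii). The second one follows from

$$\hat y_i-\hat w_i+\hat z_i=2V_i-(z_0-\hat z_i-\tau i),$$

which by (3.5) is nonnegative and vanishes for $i\le i_1$.

For $i>i_2$, define $\nu_2:=1+(y_i-y_{i-1})/\tau$ and $\nu_1:=2+\nu_2+(w_i-w_{i-1})/\tau$. The three equations then hold because (3.2) does. We have $\nu_2\in[0,1]$, and $\nu_2=0$ unless $y_i=0$. It remains to prove $\nu_1\ge0$, for which $w_{i-1}-w_i\le2\tau$ is sufficient.

If $i>i_2+1$, then $w_{i-1}-w_i=\tau w_i/2<2\tau$. If $i=i_2+1$, then

$$(2+\tau)w_i=2\hat a_{i-1}=(1+\tau)\hat z_i+\hat w_i\quad\text{and}\quad \hat w_i<\hat z_i.$$

Consequently,

$$w_{i-1}-2\tau=\hat w_i<w_i=z_i<\hat z_i<z_{i-1}\le w_{i-1}.$$

This proves (i) and shows that $z_i$ and $w_i$ decrease. By (3.2), their two decrements add up to $\tau z_i$, which proves (ii).

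The estimate for $\zeta$ follows from (3.7) and $\log(1/\omega)=(1+o(1))\tau/2$. The upper bound on the step lengths follows from (3.3), the decrements just found, and $|y_i-y_{i-1}|\le\tau z_0$.

For the lower bound, note that $w$ falls by at least $2\tau$ in each step $i\le i_2$. The coordinate $y$ falls by $\tau$ in each step $i_2<i<\ell$, and by $\tau U$ in step $\ell$. In step $\ell+1$, both $z$ and $w$ fall by $\tau\zeta/2$, while $y$ stays at zero. ∎

**Definition 3.4.** An admissible state $\pi=(\sigma,z_0)$ is *regular* if $U>q\sigma^{1-1/\alpha}$. Its *successor* is the state $\pi_*=(\sigma_*,z_*)$ given by

$$\sigma_*:=\Big(\frac{\sqrt2q\sigma}\zeta\Big)^\alpha,\qquad z_*:=\Big(\frac{\sigma_*}\sigma\Big)^\gamma(\kappa+\zeta)-\kappa. \tag{3.8}$$

Since $z_0\ge\sigma^{\gamma/2}$, Lemma 3.3 gives

$$\log\sigma_*=(1+o(1))\frac{\alpha z_0}8,\qquad\text{hence}\qquad\sigma_*\ge\exp(\sigma^{\gamma/3}). \tag{3.9}$$

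It follows that $z_*=\sigma_*^{\gamma+o(1)}$, so $\pi_*$ is admissible again. We may therefore define $\pi^{(1)}:=\pi$ and $\pi^{(j+1)}:=(\pi^{(j)})_*$. A superscript $(j)$ will mark all quantities belonging to $\pi^{(j)}$. We call $\pi$ *slow* if every $\pi^{(j)}$ is regular.

**Lemma 3.5.** *Suppose that $x^1$ lies on the edge and that $(\sigma_1,\rho_1x_1^1-\kappa)$ is a slow state $\pi$. From iteration $1$ on, Algorithm 2.1 then runs through cycles $j=1,2,\dots$. Cycle $j$ consists of the $\ell^{(j)}+1$ steps of Lemma 3.3 from $\pi^{(j)}$, and it ends in the state $\pi^{(j+1)}$.*

*Proof.* We argue by induction over the iterations. Our hypothesis includes that, after iteration $0$, the counter $I_1$ has been incremented only in the last steps of cycles.

Consider an iteration $k$ in cycle $j$. Lemma 3.3(ii) and $\kappa>0$ give

$$x_1^{k+1}\ge\frac{x_1^k}{1+\tau^{(j)}}>\theta x_1^k>0. \tag{3.10}$$

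So the algorithm does not stop, and it enters (S.4b).

The counter $I_1$ has been incremented at most $j$ times so far, and each reduction of $\epsilon_k$ uses up at least one increment. Thus $\epsilon_k\ge\beta^j\epsilon_0$. By (3.9), we have $\sigma^{(j)}\ge\overline\sigma^{\,j}$. Lemma 3.3(iii) then yields

$$\Delta_k^\alpha\le(2/q)^\alpha\,\overline\sigma^{\,-j\alpha(1-\gamma)/2}<\beta^j\epsilon_0,$$

where the last inequality holds for all $j\ge1$ once $\overline\sigma$ is large. Hence $\eta=1$ and $\sigma_{k+1}=\max\{\Delta_k^{-\alpha},\sigma_k\}$.

In the first $\ell^{(j)}$ steps, regularity gives $\Delta_k^{-\alpha}<\sigma_k$, so neither $\sigma_k$ nor $I_1$ is increased. The last step ends on the edge and has $\Delta_k^{-\alpha}=\sigma^{(j+1)}>\sigma_k$. By (3.8), the new state is $\pi^{(j+1)}$. ∎

It remains to show that most states are slow. This requires control of the fractional parts $U^{(j)}$, which depend very sensitively on $\pi$. A monotonicity property provides it. Write $\pi\preceq\pi'$ if $\sigma\le\sigma'$ and $z_0\le z_0'$, and put

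$$Z:=z_0/\tau=q\sigma^{1-\gamma}z_0.$$

**Lemma 3.6.** *Let $\pi\preceq\pi'$ be admissible states.*

*(i) We have $D'/D\ge Z'/Z$.*

*(ii) If $\ell=\ell'$, then $\pi_*'\preceq\pi_*$ and $Z_*/Z_*'\ge Z'/Z$.*

*Proof.* Note that $\tau'\le\tau$.

(i) The terms of (3.6) give $\hat z_i$ for $i\le i_1$. For $i>i_1$ they give values below $3$, because $\hat z_{i_1}<3+\tau$. Hence

$$V=\frac\tau3\sum_{i\ge1}\Big(\big(z_0-\tfrac32\big)\big(1+\tfrac{2\tau}3\big)^{-i}-\tfrac32\Big)_+.$$

The right-hand side is convex in $z_0$ and vanishes at $z_0=0$. Therefore $V/z_0$ is nondecreasing in $z_0$.

For fixed $z_0$, the function $V$ is continuous in $\tau$, and $i_1$ is a monotone function of $\tau$. On an interval where $i_1$ is constant, we have $2V=z_0-\hat z_{i_1}-\tau i_1$ and $\hat z_{i_1}<3+\tau$; these two relations do not use admissibility. With (3.6), we obtain

$$2\frac{\partial V}{\partial\tau}=i_1\Big(\frac{2\hat z_{i_1}-3}{3+2\tau}-1\Big)\le0.$$

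Altogether, $V'/V\ge z_0'/z_0$, which is the claim.

(ii) Induction in the recursion for $\hat z_i$ gives $\hat z_i'\ge\hat z_i$ for all $i$. By (3.5),

$$\hat w_i=\min_{0\le r\le i}\Big\{\frac{z_0+\hat z_r}2-\tau\Big(2i-\frac r2\Big)\Big\}.$$

It follows that $\hat w_i'\ge\hat w_i+(z_0'-z_0)/2$, and hence $\hat a_i'\ge\hat a_i+(z_0'-z_0)/4$.

The maximality in Lemma 3.2(ii), applied to $\pi'$, gives $\zeta'\ge\hat a'_{i_2}(\omega')^{\ell+1-i_2}$, where $i_2$ belongs to $\pi$. Since $\zeta=\hat a_{i_2}\omega^{\ell+1-i_2}$ and $\hat a_{i_2}<4$, we get

$$\log\frac{\zeta'}\zeta\ge\log\Big(1+\frac{z_0'-z_0}{16}\Big)+(\ell+1-i_2)\log\frac{2+\tau}{2+\tau'}. \tag{3.11}$$

By (i) and $\ell=\ell'$, we have $Z'/Z\le\ell/(\ell-1)$. Also, $\ell\ge z_0+1$ by (3.7). Thus $z_0'-z_0\le1$ and $\tau\le2\tau'$.

The first term in (3.11) is therefore at least $(z_0'-z_0)/17\ge\frac{z_0}{17}\log(z_0'/z_0)$. For the second term, we use

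$$\log\frac{2+\tau}{2+\tau'}\ge\frac\tau6\log\frac\tau{\tau'}\quad\text{and}\quad\tau(\ell+1-i_2)\ge\frac{z_0}5.$$

Together these estimates give $\log(\zeta'/\zeta)\ge\frac{z_0}{30}\log(Z'/Z)$. Since $(1-\gamma)\log(\sigma'/\sigma)\le\log(Z'/Z)$ and $z_0$ is large, (3.8) yields

$$\log\frac{\sigma_*}{\sigma_*'}\ge\alpha\Big(\frac{z_0}{30}-\frac1{1-\gamma}\Big)\log\frac{Z'}Z\ge\frac1{1-\gamma}\log\frac{Z'}Z. \tag{3.12}$$

Finally, (3.8) can be written as

$$z_*+\kappa=(\sqrt2q)^{\alpha\gamma}\,\sigma^{-(1-\alpha)\gamma}\,\zeta^{-\alpha\gamma}(\kappa+\zeta).$$

This expression decreases in $\sigma$ and in $\zeta\in(0,\alpha\gamma\kappa]$, an interval that contains $\zeta\le\zeta'$. Thus $z_*'\le z_*$. Together with (3.12), this proves (ii). ∎

**Proposition 3.7.** *There are constants $\Gamma,\chi>0$, independent of $\sigma_0$, with the following property. Let $\Pi$ be a set of admissible states that is totally ordered by $\preceq$, and suppose that $\sigma\ge\sigma_{\min}$ for all its members. Then the set*

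$$\{\log Z\mid\pi\in\Pi\text{ is not slow}\}$$

*has outer Lebesgue measure at most $\Gamma\sigma_{\min}^{-\chi}$.*

*Proof.* Put $\varkappa:=\min\{1,(1-\alpha)/(2\alpha)\}$. By (3.7), every admissible state satisfies $\sigma^{1-\gamma}\le\ell\le\sigma^2$. Hence a state that is not regular satisfies

$$\ell-1<D\le\ell-1+q\ell^{-\varkappa}. \tag{3.13}$$

Moreover, (3.9) gives

$$\ell\le(\log\sigma_*)^{6/\gamma}\le\ell_*^{\varkappa/4}. \tag{3.14}$$

For $\pi\in\Pi$ not slow, let $j$ be the first index for which $\pi^{(j)}$ is not regular. We call $(\ell^{(1)},\dots,\ell^{(j)})$ the *itinerary* of $\pi$.

Suppose that $\pi,\pi'\in\Pi$ have the same itinerary, with last entry $\ell$. Applying Lemma 3.6(ii) $j-1$ times shows that their $j$th states are comparable and that the ratio of their $Z$-values has not moved closer to one. Lemma 3.6(i) and (3.13) now give

$$|\log Z'-\log Z|\le\big|\log D'^{(j)}-\log D^{(j)}\big|\le2q\ell^{-1-\varkappa}.$$

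So the states with a given itinerary contribute a set of at most this diameter.

To count itineraries, consider finite sequences of integers $\ge2$ in which each entry is at most the square root of the next one. Let $H(t)$ be the number of such sequences with last entry at most $t$, including the empty sequence. Then $H(t)=1$ for $1\le t<2$, and $H(t)\le1+(t-1)H(\sqrt t)$ for $t\ge2$. Induction gives $H(t)\le t^2$.

By (3.14), at most $H(\ell^{\varkappa/4})\le\ell^{\varkappa/2}$ itineraries end in $\ell$. Since also $\ell\ge\sigma_{\min}^{1-\gamma}$, the outer measure is at most

$$\sum_{\ell\ge\sigma_{\min}^{1-\gamma}}2q\,\ell^{-1-\varkappa/2}\le\Gamma\sigma_{\min}^{-(1-\gamma)\varkappa/2}. \qquad ∎$$

Let $\Omega$ be the set of starting points $x^0$ that satisfy the hypothesis of Lemma 3.5. It is a Borel set, being defined by countably many Borel conditions. Recall that

$$T(\delta)=\inf\{k\ge1\mid\|Ax^k-b\|\le\delta\}.$$

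The termination test $R_k\le\delta$ cannot be met in fewer than $T(\delta)$ iterations.

**Theorem 3.8.** *Apply Algorithm 2.1 to (LP) under Assumption 3.1, with arbitrary values of all other parameters.*

*(i) For every $x^0\in\Omega$, the iterates converge to the solution. The successive values of $\sigma_k$, $k\ge1$, satisfy $\sigma^{(j+1)}\ge\exp\big((\sigma^{(j)})^{\gamma/3}\big)$. There is a null sequence $\{\delta_j\}$ such that*

$$T(\delta_j)\ge\exp\Big(\frac1{\delta_j\log^2(1/\delta_j)}\Big)\quad\text{for all large }j.$$

*Conversely, $T(\delta)\le\exp(1/\delta)$ for all sufficiently small $\delta$.*

*(ii) The set $\Omega$ has positive Lebesgue measure. More precisely, it has density one at $\bar x(\rho_0)$.*

*(iii) Let $B$ be a compact subset of the open cone*

$$\mathcal W:=\{x\mid x_1+x_2>0,\ x_3<0,\ x_2-x_1+2x_3<0\}.$$

*Then $\operatorname{vol}(B\setminus\Omega)=O(\sigma_0^{-\chi})$ as $\sigma_0\to\infty$, with the other parameters fixed.*

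*Proof.* (i) Let $\xi^{(j)}$ be the value of $x_1$ at the start of cycle $j$. By Lemmas 3.3 and 3.5,

$$\xi^{(j+1)}=\frac{\kappa+\zeta^{(j)}}{\rho^{(j)}}\sim\frac\kappa{\rho^{(j)}}.$$

All coordinates stay in $[0,\xi^{(j)}]$ during cycle $j$, so $x^k\to0$. The growth of $\sigma^{(j)}$ is (3.9). Since $z_0^{(j)}\sim\kappa\rho^{(j)}/\rho^{(j-1)}$, the same formula gives

$$\log\sigma^{(j+1)}\sim\frac{\alpha\kappa}8\,\frac{\rho^{(j)}}{\rho^{(j-1)}}. \tag{3.15}$$

By (3.9), we have $\rho^{(j-2)}\le(\log\sigma^{(j-1)})^3$. Using (3.15) with $j-1$ in place of $j$, we conclude that $\rho^{(j-1)}\le(\log\rho^{(j)})^{3/2}$ for large $j$.

The sequence $\{x_1^k\}_{k\ge1}$ is decreasing. By (3.10), from the start of cycle $j$ on, each step divides it by at most $1+\tau^{(j)}$. Therefore

$$T(\delta)\ge\frac{\log2}{\tau^{(j)}}=q\,(\sigma^{(j)})^{1-\gamma}\log2\qquad\text{whenever }\delta\le\xi^{(j)}/2. \tag{3.16}$$

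Take $\delta_j:=\xi^{(j+1)}/2\sim\kappa/(2\rho^{(j)})$. By (3.15) and (3.16), $\log T(\delta_j)$ is at least a positive constant times $\rho^{(j)}/(\log\rho^{(j)})^{3/2}$ for large $j$. This proves the lower bound.

For the upper bound, let $\xi^{(j+2)}\le\delta<\xi^{(j+1)}$. Then

$$T(\delta)\le1+\sum_{r\le j+1}(\ell^{(r)}+1)\le(\sigma^{(j+1)})^3.$$

By (3.15), $\log T(\delta)=o(\rho^{(j)})=o(1/\delta)$.

(ii) Write $\bar x:=\bar x(\rho_0)$ and $\tau_0:=\rho_0/(q\sigma_0)$. At $\bar x$, the multipliers in (3.4) are $\nu_1=3$ and $\nu_2=1$. Hence, for all $x^0$ near $\bar x$,

$$x^1=\bar x+\Lambda(x^0-\bar x),\qquad\text{where }\Lambda d:=\frac{d_1+d_2}{2+\tau_0}(1,1,0).$$

The eigenvalues of $\Lambda$ are less than one, so $|||d|||:=\|d-\Lambda d\|$ is a norm. Write $x^0=\bar x+td$ with $|||d|||=1$, so that $\Delta_0=t$.

For small $t$, uniformly in $d$, we have $x_1^1>\theta x_1^0>0$, $t^\alpha<\epsilon_0$ and $t^{-\alpha}>\sigma_0$. Iteration $0$ therefore produces the state

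$$\sigma=t^{-\alpha},\qquad z_0=t^{-\alpha\gamma}\big(\kappa/\rho_0+t(\Lambda d)_1\big)-\kappa. \tag{3.17}$$

Fix $d$ and let $0<t\le r$, with $r$ small independently of $d$. These states are admissible, and both entries decrease in $t$. They form a totally ordered set on which

$$|\log Z'-\log Z|\ge\alpha(1-\gamma)\,|\log t'-\log t|.$$

By Proposition 3.7, the values of $\log t$ with $x^0\notin\Omega$ have measure $O(r^{\alpha\chi})$ as $r\to0$. Integration in polar coordinates gives

$$\operatorname{vol}\big(\{x^0\mid|||x^0-\bar x|||\le r\}\setminus\Omega\big)=O(r^{3+\alpha\chi}). \tag{3.18}$$

This proves (ii).

(iii) Consider the multipliers in (3.4) for the first step. As $\sigma_0\to\infty$, we have, uniformly in $x^0\in B$,

$$\frac{\nu_2}{q\sigma_0}\to-x_3^0>0,\qquad\frac{\nu_1}{q\sigma_0}\to-x_3^0-\frac{x_2^0-x_1^0}2>0.$$

For large $\sigma_0$, it follows that $x^1=\xi(1,1,0)$ with

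$$\xi=\frac{x_1^0+x_2^0+\kappa/(q\sigma_0)}{2+\tau_0}.$$

Since $\Delta_0\ge|x_3^0|$ is bounded away from zero, we have $\sigma_1\in\{\sigma_0,\overline\eta\sigma_0\}$.

Fix one of these two values. The states $(\sigma_1,\sigma_1^\gamma\xi-\kappa)$ with $x^0\in B$ are admissible and totally ordered. The derivative of $\log Z$ with respect to $\xi$ is at least $1/\xi$, which is bounded away from zero. By Proposition 3.7, the values of $x_1^0+x_2^0$ that lead to a state which is not slow have measure $O(\sigma_0^{-\chi})$. Adding the two cases and applying Fubini's theorem completes the proof. ∎

In particular, for $x^0\in\Omega$ neither the constraint violation nor the distance to the solution is $O(k^{-s})$ for any $s>0$. This remains true if the constant and the exponent may depend on the run, and if the best of the iterates $x^1,\dots,x^k$ is taken.

Part (i) concerns a sequence of tolerances. On average over the starting point, the lower bound holds for all small tolerances and without the logarithmic factor.

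**Corollary 3.9.** *Under the assumptions of Theorem 3.8, let $x^0$ be uniformly distributed in a ball centered at $\bar x(\rho_0)$. Then there is $\Gamma_1>0$ such that, for all sufficiently small $\delta$,*

$$\mathbb P\big[T(\delta)\ge\exp(\Gamma_1/\delta)\big]\ge\Gamma_1\delta^{3/(\alpha\gamma)}.$$

*In particular, $\mathbb E\,T(\delta)\ge\exp(\Gamma_1/(2\delta))$ for all sufficiently small $\delta$.*

*Proof.* Choose $r$ with $\kappa(r/2)^{\alpha\gamma}=2\delta$. By (3.18), the points $x^0\in\Omega$ with $r/2\le|||x^0-\bar x|||\le r$ have volume at least a positive constant times $r^3$.

For such a point, (3.17) gives $\xi^{(2)}\ge\kappa/\rho^{(1)}\ge2\delta$. It also shows that $z_0^{(1)}$ is at least a positive constant times $1/\delta$. Now apply (3.9) and then (3.16) with $j=2$. ∎

## 4 A parameter update with polynomial complexity

The exponential behavior disappears if only (S.4) is changed. We use the step length to decide *when* the parameters are increased, but not *by how much*:

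**(S.4′)** Put $\sigma_{k+1}:=\overline\eta\sigma_k$ if $\sigma_k\Delta_k^\alpha\le1$, and $\sigma_{k+1}:=\sigma_k$ otherwise.

This rule needs neither $\epsilon_k$ nor the counters. Its analysis follows the usual pattern for penalty methods with geometrically increasing parameters, cf. [9]. We return to the general problem (P) and to general matrices $Q_k$.

**Theorem 4.1.** *Suppose that (P) satisfies mSCQ and that Algorithm 2.1, with (S.4′) in place of (S.4), generates bounded iterates. Then $R_k\le\delta$ holds after*

$$O\Big(\delta^{-(2-\alpha)/\min\{\alpha\gamma,\,1-\alpha\}}\Big)$$

*iterations as $\delta\to0$, with a constant depending on the data and the run. If the method does not stop, a subsequence of $(x^k,\lambda^k,\mu^k)$ converges to a generalized KKT point.*

*Proof.* We may assume that the run is infinite. Call a maximal block of iterations with constant $\sigma_k$ a *stage*.

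*Step 1: Every stage is finite.* The values $\Phi_k:=L_{\rho_k}(x^k,u^k,v^k)$ are bounded below. The function $L^{(k)}_{\rho_k}$ majorizes $L_{\rho_k}$ and agrees with it at $x^k$, and $x^k\in C$ for $k\ge1$. Thus (S.1) and (2.1) give

$$\Phi_{k+1}\le\Phi_k-\tfrac12\underline\lambda\,\sigma_k\Delta_k^2\le\Phi_k-\tfrac12\underline\lambda\,\sigma_k^{1-2/\alpha} \tag{4.1}$$

whenever $k\ge1$ and $\sigma_{k+1}=\sigma_k$. So every stage has a last iteration.

*Step 2: The multipliers are bounded at the ends of the stages.* Let $k$ be the last iteration of a stage. Then

$$\sigma_k\|Q_k(x^{k+1}-x^k)\|\le\overline\lambda\,\sigma_k^{1-1/\alpha}. \tag{4.2}$$

Write $(\lambda,\mu):=(\lambda^{k+1},\mu^{k+1})$. By (2.2) and the local boundedness of convex subdifferentials, there is a vector $d^k$, bounded uniformly in $k$, such that for all $x\in C$

$$\mu^T(Ax-b)+\lambda^Tc(x)\ge\mu^T(Ax^{k+1}-b)+\lambda^Tc(x^{k+1})+(d^k)^T(x-x^{k+1}).$$

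The first two terms on the right add up to

$$\frac{\mu^T(\mu-v^k)+\lambda^T(\lambda-u^k)}{\rho_k}\ge-\frac{\|v^k\|^2+\|u^k\|^2}{4\rho_0}.$$

Hence, for each fixed $x\in C$, the left-hand side is bounded below uniformly in $k$. Inserting the Slater point shows that $\lambda$ is bounded. By mSCQ, there are also $2p$ points of $C$ at which $Ax-b$ is a small positive or negative multiple of a unit vector. Inserting them shows that $\mu$ is bounded.

*Step 3: Counting iterations.* By Step 2 and (S.2), the norms of $Ax^{k+1}-b$, $c(x^{k+1})_+$ and $\min\{-c(x^{k+1}),\lambda^{k+1}\}$ are $O(1/\rho_k)$ at the end of each stage. With (4.2), this gives

$$R_k=O\big(\sigma_k^{-\min\{\gamma,\,1/\alpha-1\}}\big). \tag{4.3}$$

Since $\rho_{k+1}=\overline\eta^{\,\gamma}\rho_k$, the same estimates show that $\Phi_{k+1}$ is bounded above, uniformly over the stages. By (4.1), a stage with parameter $\sigma$ therefore has $O(\sigma^{2/\alpha-1})$ iterations.

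By (4.3), the test $R_k\le\delta$ is met at the end of a stage with $\sigma=O(\delta^{-1/\min\{\gamma,1/\alpha-1\}})$. Summing the geometric series of stage lengths gives the stated bound.

Finally, along the ends of the stages, the triples $(x^{k+1},\lambda^{k+1},\mu^{k+1})$ are bounded, and $\Delta_k$ and $R_k$ tend to zero. We pass to a convergent subsequence in (2.2). Local boundedness of the subdifferentials, and closedness of their graphs and of the graph of $N_C$, show that the limit is a generalized KKT point. ∎

For the default values $\alpha=0.5$ and $\gamma=0.9$ of [8], the exponent is $10/3$. Under Assumption 3.1, the theorem applies to (LP) from every starting point, since the iterates are bounded there.

## 5 Concluding remarks

The convergence theory of psALMDC cannot be supplemented by a polynomial rate under any assumptions that are satisfied by (LP). These include convexity, polyhedrality, a unique solution, linear independence of the active constraints and strict complementarity. Tuning $\alpha$, $\gamma$ or the other scalar parameters does not help. Bounding the growth of the proximal parameter as in (S.4′) does, although we do not claim that the exponent in Theorem 4.1 is optimal.

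The lower bound is a statement about exact arithmetic, since the steps that trigger the parameter jumps soon fall below any fixed precision. The construction also uses that the direction of the returning coordinate $x_3$ is orthogonal to the edge of $C$ and to the row of $A$. We therefore make no claim about linear programs with generic data.

Two questions remain open. One is whether, for fixed parameters, almost every starting point of (LP) leads to a run without a polynomial rate. The other is whether a single run on a fixed linear program can be even slower than the runs of Theorem 3.8.
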